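# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A PROJECTED HESSIAN GAUSS-NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the global convergence theorem of El-Alem, Abdel-Aziz, and El-Bakry for their trust-region algorithm for nonlinear equations and inequalities. The assumptions are theirs: on a convex set containing all iterates and trial points, the functions and their first two derivatives are continuous and bounded, and the Jacobian of the equations has full rank uniformly. We read their penalty update with the model value in place of the function value, as their analysis requires; an example shows that the theorem is false for the update as printed. The proof rests on one estimate for rejected steps, from which the penalty parameter cancels. In the same setting, we show that the projected gradient tends to zero along the whole sequence, and that $O(\varepsilon^{-4})$ iterations suffice to reach tolerance $\varepsilon$.

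2020 Mathematics Subject Classification. Primary 65K05, 90C30.

## 1. Introduction

Finding a point that meets a set of nonlinear constraints is a basic task in optimization and its applications. It amounts to solving

$$F(x)=0,\qquad G(x)\le 0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$, $G:\mathbb R^n\to\mathbb R^p$, and $m\le n$. Let $W(x)$ be the diagonal matrix whose $i$th diagonal entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise (cf. Dennis, El-Alem, and Williamson [3]). El-Alem, Abdel-Aziz, and El-Bakry [4] replace (1.1) by the problem

$$\text{minimize } h(x)=\|W(x)G(x)\|^2,\quad\text{subject to } F(x)=0, \tag{1.2}$$

and apply a trust-region algorithm with the merit function

$$\Phi(x;r)=h(x)+r\|F(x)\|^2. \tag{1.3}$$

Let the columns of $Z(x)$ be an orthonormal basis of the null space of $\nabla F(x)^T$. The first-order conditions for (1.2) ask for the vanishing of

$$c(x)=\|F(x)\|,\qquad \pi(x)=\|Z(x)^T\nabla G(x)W(x)G(x)\|. \tag{1.4}$$

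The main result of [4] (Theorems 3.15 and 3.16 there) states that $c(x_k)\to0$ and $\liminf\pi(x_k)=0$ under assumptions (A1)–(A3) of Section 3. We reprove it under the same assumptions. One printed formula must be corrected for the result to be true; see Remark 2.2.

The proof in [4] adapts the theory of Dennis, El-Alem, and Maciel [2]. It uses fourteen lemmas, five of which rely on proofs in other papers. Both of its theorems treat bounded and unbounded penalty parameters separately, and the second splits further according to the history of the rejected steps. Our proof uses three lemmas and no outside result. It needs no upper bound on the penalty parameter and no study of the iterations between its increases. The main point is that, once $\pi^2$ exceeds a fixed multiple of $c$, only steps of length at least of order $\sqrt c$ can be rejected, *whatever the penalty parameter is*. The radius therefore never becomes small enough to trigger a penalty update.

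Several ingredients are known. The model estimates are of the type introduced by Powell [7]. Dividing the merit function by the penalty parameter is a device of Byrd, Gilbert, and Nocedal [1]; see also Sun and Nocedal [8]. The gap between radii of order $c$ and of order $\sqrt c$ is exploited for a filter method, which has no penalty parameter, by Fletcher, Leyffer, and Toint [5]. The passage from a lower limit to a limit in Corollary 3.5 follows Thomas [9].

A subscript $k$ denotes evaluation at $x_k$, as in $F_k$, $c_k$, and $\pi_k$. Within one iteration we write $c$ and $\pi$ for $c_k$ and $\pi_k$. All norms are Euclidean.

## 2. Algorithmic framework

In this section we recall the algorithm of [4]. The Gauss-Newton model of $h$ at $x_k$ is

$$q(s)=\|W_k(G_k+\nabla G_k^Ts)\|^2 .$$

For a radius $\Delta$, the trial step is a sum $s=u+v$ of orthogonal components. The normal component $u$ lies in the range of $\nabla F_k$ and solves

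$$\text{minimize } \|F_k+\nabla F_k^Tu\|,\quad\text{subject to } \|u\|\le\sigma\Delta. \tag{2.1}$$

The tangential component $v$ solves

$$\text{minimize } q(u+v),\quad\text{subject to } \nabla F_k^Tv=0,\quad \|v\|\le\sqrt{\Delta^2-\|u\|^2}. \tag{2.2}$$

We put

$$t=\|s\|,\qquad Q=q(0)-q(s),\qquad N=c^2-\|F_k+\nabla F_k^Ts\|^2 .$$

The predicted and actual reductions are

$$\mathrm{Pred}=Q+rN,\qquad \mathrm{Ared}=\Phi(x_k;r)-\Phi(x_k+s;r). \tag{2.3}$$

**ALGORITHM 2.1**

STEP 0 (initialization). Fix $x_0$, $\sigma,\alpha_1\in(0,1)$, $\alpha_2>1$, $0<\eta_1<\eta_2<1$, $0<\Delta_{\min}\le\Delta_0\le\Delta_{\max}$, and $\varepsilon_{\rm tol}\ge0$. Put $\zeta=0.1$, $r_{-1}=1$, and $k=0$.

STEP 1 (stopping test). Stop if $c_k+\pi_k\le\varepsilon_{\rm tol}$. Otherwise put $\Delta=\Delta_k$.

STEP 2 (trial step). Compute $s$ from (2.1) and (2.2).

STEP 3 (penalty update). Put $r=r_{k-1}$. If $\mathrm{Pred}\le rN/2$, replace $r$ by

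$$r=-\frac{2Q}{N}+\zeta. \tag{2.4}$$

STEP 4 (acceptance test). If $\mathrm{Ared}/\mathrm{Pred}<\eta_1$, reject $s$, put $\Delta=\alpha_1t$, and return to Step 2. Otherwise put $s_k=s$, $x_{k+1}=x_k+s$, $r_k=r$, and

$$\Delta_{k+1}=\begin{cases}\max\{\Delta,\Delta_{\min}\}, & \text{if } \mathrm{Ared}/\mathrm{Pred}<\eta_2,\\ \min\{\Delta_{\max},\max\{\Delta_{\min},\alpha_2\Delta\}\}, & \text{otherwise.}\end{cases}$$

STEP 5. Increase $k$ by one and return to Step 1.

We call one pass through Steps 2–4 a *trial*. Every trial has $c+\pi>0$ and $t\le\Delta\le\Delta_{\max}$, and the first trial of each iteration has $\Delta\ge\Delta_{\min}$. We allow $\varepsilon_{\rm tol}=0$ so that statements about limits have content.

**REMARK 2.2.** Formula (2.8) of [4] is printed with $h(x_k+s)-h(x_k)$ where (2.4) has $-Q=q(s)-q(0)$. We regard this as a misprint. The analysis in [4] uses $r\ge1$ and $\mathrm{Pred}\ge rN/2$ (Lemmas 3.8 and 3.3 there). These follow from (2.4), which is the form of update used in [2], but not from the printed formula.

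In fact the theorem fails for the printed formula. Let $n=m=p=1$ and $F(x)=x$. Let $G$ be a $C^2$ function with $G(x)=\sqrt{1+x^2}$ for $x\le1$ and $G(2)=-G'(2)=\sqrt{3.65}$. Assumptions (A1)–(A3) below hold on $[0,2]$. Take $x_0=2$, $\sigma\Delta_0=1$, $\eta_1=0.05$, and $\varepsilon_{\rm tol}<1$.

The first trial has $s=-1$, $N=3$, and $Q=-10.95$, and the printed formula gives $r=-1$. Then $\mathrm{Ared}/\mathrm{Pred}=1.35/13.95>\eta_1$, so $x_1=1$. Every later trial has $s=-t$ with $0<t\le1$ and $\mathrm{Pred}=t^2/2>rN/2$, so $r$ stays at $-1$. Since $\Phi(\cdot\,;-1)$ is constant on $[0,1]$, we have $\mathrm{Ared}=0$. All these trials are rejected, and the algorithm stays forever at a point where $F=1$.

## 3. Convergence analysis

As in [4], we assume that the following hold on a convex set $\Omega$ containing all iterates and all trial points $x_k+s$.

(A1) $F$ and $G$ are of class $C^2$.

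(A2) The columns of $\nabla F$ are linearly independent.

(A3) $F$, $G$, their first and second derivatives, and $(\nabla F^T\nabla F)^{-1}$ are bounded.

A *constant* is a positive number that depends only on the dimensions, the bounds in (A3), and the parameters of Step 0 other than $\varepsilon_{\rm tol}$. In particular, it does not depend on $k$, on the trial, or on $r$. We write $a\lesssim b$ or $b\gtrsim a$ if $a\le Cb$ for a constant $C$, and $a=O(b)$ if $\|a\|\lesssim b$. Thus $c,\pi,t\lesssim1$. We will use the following implication, valid for $a\ge0$ and $t>0$:

$$a\min\{a,t\}\le Ct^2\quad\Longrightarrow\quad a\le\max\{1,C\}\,t. \tag{3.1}$$

### 3.1. Three lemmas

The first lemma collects the standard estimates on the models.

**LEMMA 3.1.** *Assume (A1)–(A3). There is a constant $K$ such that, for every trial step and every $r\ge0$,*

$$N\gtrsim c\min\{c,\Delta\}, \tag{3.2}$$

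$$Q+Kc\gtrsim\pi\min\{\pi,\Delta\}, \tag{3.3}$$

$$\mathrm{Pred}-\mathrm{Ared}\lesssim t^2+rt^2(c+t^2). \tag{3.4}$$

PROOF. On the range of $\nabla F_k$, the map $\nabla F_k^T$ has an inverse of norm at most a constant $\beta$. Since $\|F_k+\nabla F_k^Tu\|\le c$, we get $\|u\|\le2\beta c$. This range also contains a vector $d$ with $\nabla F_k^Td=-F_k$ and $\|d\|\le\beta c$. If $c>0$, then $\lambda d$ is admissible in (2.1) for $\lambda=\min\{1,\sigma\Delta/(\beta c)\}$, so

$$N\ge c^2-(1-\lambda)^2c^2\ge\lambda c^2 .$$

This gives (3.2), which is trivial if $c=0$.

Choose a constant $\gamma\le\sqrt{1-\sigma^2}$ with $\gamma\|\nabla G\|^2\le1$ on $\Omega$. Let $w$ be the vector of length $\tau=\gamma\min\{\pi,\Delta\}$ in the direction $-Z_kZ_k^T\nabla G_kW_kG_k$, with $w=0$ if $\pi=0$. It is admissible in (2.2), and

$$q(w)\le q(0)-2\tau\pi+\|\nabla G_k\|^2\tau^2\le q(0)-\tau\pi .$$

On the ball of radius $\Delta_{\max}$ we have $\nabla q=O(1)$, and $u=O(c)$. Hence $q(s)\le q(u+w)\le q(w)+Kc$ for a constant $K$. This gives (3.3).

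If $g_i(x_k)<0$, then $\max\{g_i(x_k+s),0\}\le|g_i(x_k+s)-g_i(x_k)|$. Using this and Taylor's theorem, we obtain

$$h(x_k+s)\le\|W_kG(x_k+s)\|^2+\|G(x_k+s)-G_k\|^2\le q(s)+O(t^2).$$

Taylor's theorem and $\|F_k+\nabla F_k^Ts\|\le c$ also give

$$\|F(x_k+s)\|^2\le\|F_k+\nabla F_k^Ts\|^2+O(ct^2+t^4).$$

Since $q(0)=h(x_k)$, these two bounds give (3.4). □

If $N=0$, then $c=0$ by (3.2), so $\pi>0$, and $Q>0$ by (3.3). Hence (2.4) is applied only when $N>0$. It is applied only when $r_{k-1}\le-2Q/N$, so it increases $r$. After Step 3 we therefore have

$$r\ge r_{k-1}\ge1,\qquad \mathrm{Pred}\ge rN/2,\qquad r=r_{k-1}\ \text{ if } Q>0. \tag{3.5}$$

In all cases $\mathrm{Pred}>0$, and so $t>0$. A rejected trial has $(1-\eta_1)\mathrm{Pred}<\mathrm{Pred}-\mathrm{Ared}$. By (3.4), it satisfies

$$\mathrm{Pred}=Q+rN\lesssim t^2+rt^2(c+t^2)\lesssim rt^2. \tag{3.6}$$

The next lemma, a version of [4, Lemma 3.11], bounds the radius in terms of the infeasibility.

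**LEMMA 3.2.** *Assume (A1)–(A3). Every trial has $\Delta\gtrsim c$ and $N\gtrsim c^2$.*

PROOF. The first trial of an iteration has $\Delta\ge\Delta_{\min}\gtrsim c$. For a rejected trial, (3.2), (3.5), and (3.6) give

$$c\min\{c,t\}\lesssim N\le2\,\mathrm{Pred}/r\lesssim t^2 .$$

By (3.1), the next radius is $\alpha_1t\gtrsim c$. The bound on $N$ now follows from (3.2). □

The third lemma contains the main idea.

**LEMMA 3.3.** *Assume (A1)–(A3). There is a constant $M\ge1$ such that, in any iteration with $\pi^2\ge Mc$, every trial satisfies*

$$r=r_{k-1},\qquad \Delta\gtrsim\pi/r,\qquad \mathrm{Pred}\gtrsim\pi\min\{\pi,\Delta\}\gtrsim\pi^2/r. \tag{3.7}$$

PROOF. Suppose that $\pi^2\ge c$, so that $\pi>0$. Call a trial *good* if $Q\ge Kc$. By (3.3), a good trial has

$$Q\ge\tfrac12(Q+Kc)\gtrsim\pi\min\{\pi,\Delta\}>0. \tag{3.8}$$

If a good trial is rejected, then (3.6), (3.8), and Lemma 3.2 give, for a constant $C$,

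$$\pi\min\{\pi,t\}+rc^2\le Ct^2+Crt^2(c+t^2). \tag{3.9}$$

At least one term on the left is at most the corresponding term on the right. Thus

$$\pi\min\{\pi,t\}\le Ct^2\qquad\text{or}\qquad c^2\le Ct^2(c+t^2),$$

and $r$ has cancelled. In the first case, $t\gtrsim\pi\ge\sqrt c$ by (3.1). In the second, either $c\le t^2$ or $c^2\le2Ct^2c$. So $t\gtrsim\sqrt c$ in both cases.

Since also $\Delta_{\min}\gtrsim\sqrt c$, the first trial and every trial that follows a good one have $\Delta\gtrsim\sqrt c$. By (3.3), there is a constant $\theta$ such that all these trials satisfy

$$Q+Kc\ge\theta\pi\sqrt c .$$

Put $M=\max\{1,(2K/\theta)^2\}$. If $\pi^2\ge Mc$, the right side is at least $2Kc$, so these trials are good. By induction, every trial of the iteration is good.

It follows from (3.5) and (3.8) that $r=r_{k-1}$ in every trial. A rejected trial has $\pi\min\{\pi,t\}\lesssim rt^2$ by (3.6) and (3.8), so the next radius is $\alpha_1t\gtrsim\pi/r$ by (3.1). The first radius is at least $\Delta_{\min}\gtrsim\pi/r$. The bounds on $\mathrm{Pred}\ge Q$ now follow from (3.8). □

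### 3.2. Global convergence theorem

We can now prove the main result of [4]. From here on, $\mathrm{Pred}_k$ and $\mathrm{Ared}_k$ refer to the accepted trial of iteration $k$.

**THEOREM 3.4.** *Assume (A1)–(A3). Each iteration of Algorithm 2.1 has finitely many trials. If the algorithm does not stop, then*

$$\lim_{k\to\infty}\|F_k\|=0,\qquad \liminf_{k\to\infty}\|Z_k^T\nabla G_kW_kG_k\|=0. \tag{3.10}$$

*In particular, the algorithm stops whenever $\varepsilon_{\rm tol}>0$.*

PROOF. Each rejection multiplies the radius by at most $\alpha_1<1$. The radii of iteration $k$ have a positive lower bound, by Lemma 3.2 if $c_k>0$ and by Lemma 3.3 if $c_k=0$. So the iteration has finitely many trials.

Suppose that the algorithm does not stop, and put $\Psi_k=h(x_k)/r_k+c_k^2\ge0$. Since $h\ge0$ and $r_{k+1}\ge r_k$,

$$\Psi_k-\Psi_{k+1}\ge\frac{\mathrm{Ared}_k}{r_k}\ge\eta_1\frac{\mathrm{Pred}_k}{r_k}.$$

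Hence $\mathrm{Pred}_k/r_k\to0$. By (3.5) and Lemma 3.2, $c_k^2\lesssim\mathrm{Pred}_k/r_k$, so $c_k\to0$.

If $\pi_k^2<Mc_k$ for infinitely many $k$, then $\pi_k\to0$ along these indices. Otherwise Lemma 3.3 applies to all large $k$. Then $r_k$ is eventually constant and $(\pi_k/r_k)^2\lesssim\mathrm{Pred}_k/r_k\to0$, so $\pi_k\to0$. □

This completes the proof of the theorem of [4]. The same lemmas give two conclusions that are not stated there.

**COROLLARY 3.5.** *Assume (A1)–(A3).*

(a) *If Algorithm 2.1 does not stop, then $\pi_k\to0$.*

(b) *If $0<\varepsilon_{\rm tol}\le1$, it stops after $O(\varepsilon_{\rm tol}^{-4})$ iterations.*

PROOF. We have $-Q\le Kc$ by (3.3), and $N\gtrsim c^2$. So (2.4) gives a constant $B$ with $r_kc_k\le B$ whenever $r_k>r_{k-1}$. Hence, for all $k$,

$$(r_k-r_{k-1})c_k^2\le B^2\Big(\frac1{r_{k-1}}-\frac1{r_k}\Big).$$

The nonnegative quantity $\Phi(x_k;r_{k-1})+B^2/r_{k-1}$ therefore falls by at least $\eta_1\mathrm{Pred}_k$ in iteration $k$. It follows that

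$$\sum_k\mathrm{Pred}_k\lesssim1. \tag{3.11}$$

(a) The projector $ZZ^T=I-\nabla F(\nabla F^T\nabla F)^{-1}\nabla F^T$, the matrix $\nabla G$, and the vector $WG$ are bounded and Lipschitz on $\Omega$. So $\pi(x)$ is Lipschitz on $\Omega$.

Fix $\varepsilon>0$. Since $c_k\to0$, Lemma 3.3 gives $\mathrm{Pred}_k\gtrsim\varepsilon\min\{\varepsilon,\|s_k\|\}$ for all large $k$ with $\pi_k>\varepsilon$. By (3.11), the series $\sum_{\pi_j>\varepsilon}\|s_j\|$ converges. Given $k$, Theorem 3.4 provides a first index $l\ge k$ with $\pi_l\le\varepsilon$. Then

$$\pi_k\le\varepsilon+O\Big(\sum_{k\le j<l}\|s_j\|\Big),$$

and the last sum is at most a tail of that series. Thus $\limsup\pi_k\le\varepsilon$.

(b) Write $\varepsilon=\varepsilon_{\rm tol}$, and consider an iteration at which the algorithm does not stop, so that $c_k+\pi_k>\varepsilon$. If $\pi_k^2<Mc_k$, then $c_k\gtrsim\varepsilon^2$ and $\mathrm{Pred}_k\gtrsim c_k^2\gtrsim\varepsilon^4$. Only such iterations can increase the penalty parameter, so the bound $r_kc_k\le B$ shows that $r_k\lesssim\varepsilon^{-2}$ throughout. If $\pi_k^2\ge Mc_k$, then $\pi_k\gtrsim\varepsilon$ and $\mathrm{Pred}_k\gtrsim\pi_k^2/r_k\gtrsim\varepsilon^4$. Now (3.11) bounds the number of iterations. □

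## 4. Concluding remarks

The proof of Theorem 3.4 uses the penalty update only through (3.5). It therefore covers any correction of the printed formula that has those properties. It also covers the variant in which an increased $r$ is kept after a rejection, since the last property in (3.5) is invoked only when every trial of the iteration has $Q>0$.

The subproblems enter only through Lemma 3.1 and $t\le\Delta$. Thus it is enough that $u$, still taken in the range of $\nabla F_k$, and $v$ achieve a fixed fraction of the Cauchy decrease [7]. In that case (3.2) holds because $\|\nabla F_kF_k\|\gtrsim c$. For (3.3), note that $q(u)\le q(0)+O(c)$, and that $v$ lowers $q$ by at least a constant times $\hat\pi\min\{\hat\pi,\Delta\}$, where $\hat\pi=\frac12\|Z_k^T\nabla q(u)\|=\pi+O(c)$.

As in [4], the conclusion is first-order stationarity for (1.2), which need not give a solution of (1.1). We do not claim that the exponent in Corollary 3.5(b) is sharp. Goyens and Grapiglia [6] obtain better exponents for the classical quadratic penalty method, a different algorithm with the same type of merit function.

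## References

[1] R. H. Byrd, J. C. Gilbert, and J. Nocedal, *A trust region method based on interior point techniques for nonlinear programming*, Math. Program. **89** (2000), 149–185.

[2] J. E. Dennis, Jr., M. El-Alem, and M. C. Maciel, *A global convergence theory for general trust-region-based algorithms for equality constrained optimization*, SIAM J. Optim. **7** (1997), no. 1, 177–207.

[3] J. E. Dennis, Jr., M. El-Alem, and K. Williamson, *A trust-region approach to nonlinear systems of equalities and inequalities*, SIAM J. Optim. **9** (1999), no. 2, 291–315.

[4] M. M. El-Alem, M. R. Abdel-Aziz, and A. S. El-Bakry, *A projected Hessian Gauss-Newton algorithm for solving systems of nonlinear equations and inequalities*, Int. J. Math. Math. Sci. **25** (2001), no. 6, 397–409.

[5] R. Fletcher, S. Leyffer, and Ph. L. Toint, *On the global convergence of a filter-SQP algorithm*, SIAM J. Optim. **13** (2002), no. 1, 44–59.

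[6] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, preprint, 2026, arXiv:2601.02134.

[7] M. J. D. Powell, *Convergence properties of a class of minimization algorithms*, Nonlinear Programming 2, Academic Press, New York, 1975, pp. 1–27.

[8] S. Sun and J. Nocedal, *A trust-region algorithm for noisy equality constrained optimization*, preprint, 2024, arXiv:2411.02665.

[9] S. W. Thomas, *Sequential estimation techniques for quasi-Newton algorithms*, Ph.D. thesis, Cornell University, Ithaca, New York, 1975.
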